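# The online β-assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive one at a time, each with a list of qualified workers. After every arrival we must hold an assignment that minimizes the maximum load. The algorithm of Chang and Ho does this in total time $O(nm)$, for $n$ jobs and $m$ qualified pairs. Suppose that $n$, $m$ and a bound $\Delta$ on the length of a list are known in advance. We give a Las Vegas algorithm whose expected total time, with unit-cost arithmetic, is
$$m^{o(1)}\bigl(m+\min\{\beta m,\ n\sqrt{m\Delta},\ nm^{2/3},\ n^2\}\bigr),$$
where $\beta$ is the final optimal load. It makes $O(n^{3/2})$ reassignments in expectation. This is best possible and improves the bound $O(n^{3/2}\log n)$ of Bernstein, Holm and Rotenberg. For each fixed $\Delta\ge2$ the time is $n^{3/2+o(1)}$, which is optimal up to the $o(1)$.

*Keywords:* Assignment; Online algorithm; Load balancing; Augmenting path; Random walk

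## 1. Introduction

Chang and Ho [3] studied how to distribute a set $S$ of jobs evenly over a set $T$ of workers. The qualified pairs form a bipartite graph $G=(S,T,E)$ without isolated vertices. A *β-assignment* $X\subseteq E$ contains one edge at each job. The *load* of a worker $t$ is $\deg_X(t)$, and $\beta(G)$ is the least possible maximum load.

Algorithm Cardinality of [3, Theorem 2.3] takes $O(|S||E|)$ time. It inserts the jobs in any given order, never looks ahead, and holds an optimal assignment after each insertion. It therefore solves the *online β-assignment problem*: jobs arrive together with their edges, and an optimal β-assignment of the jobs seen so far must be kept explicitly. Moving an earlier job to another worker is a *reassignment*. Harvey et al. [9] obtained the same time bound for assignments that also minimize convex functions of the loads.

If only the final assignment is wanted, the flow algorithms of Chen et al. [5] and Wice [11] take almost linear and near-linear time. For the online problem, Bosek et al. [2] maintain a maximum matching, where each worker takes at most one job, in $O(|E|\sqrt{|S|+|T|})$ time. Gupta et al. [8] approximate the optimal load with few reassignments. Bernstein et al. [1] showed that keeping the exact optimum is harder. For $n$ jobs and final load $\beta\le\sqrt{n/2}$, it can require $\Omega(n\beta)$ reassignments. They also proved that $O(n\min\{\beta\log^2n,\sqrt n\log n\})$ reassignments always suffice. For unrestricted $\beta$ we know of no earlier algorithm with time $O(n^{2-\varepsilon})$, even when the jobs have bounded degree.

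This paper improves both the time and the number of reassignments. Arithmetic operations and biased coin tosses have unit cost.

**Theorem 1.1.** *Suppose bounds $n\ge|S|$, $m\ge|E|$ and $\Delta\ge\max_{i\in S}\deg(i)$, with $n\le m\le n\Delta$, are given in advance. There is a randomized online algorithm that, after each arrival, holds a β-assignment $X$ minimizing the maximum load and also $\sum_tF(\deg_X(t))$ for every convex $F$. Let $\beta=\beta(G)$ for the final graph, and let $b=\min\{\beta,\sqrt n\}$.*

*(a) The expected total time is $m^{o(1)}\bigl(m+\min\{\beta m,\ n\sqrt{m\Delta},\ nm^{2/3},\ n^2\}\bigr)$.*

*(b) The expected number of reassignments is $O(nb\log^2(2n/b^2))$, which is $O(n^{3/2})$.*

For dense graphs, with $m=\Theta(n^2)$, the time is almost linear for every $\beta$. For fixed $\Delta\ge2$ it is $bn^{1+o(1)}$, and Section 5 shows that this is optimal up to the $o(1)$. We do not improve the offline bound of [11], and we do not treat the bottleneck and weighted problems of [3].

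The main difficulty is that each increase of the optimum frees a place at every heavily loaded worker. Searching the whole graph again after each increase costs $\beta m$, which can be of order $nm$. We leave most jobs dormant and represent each pair of workers by a single *guard* job. A charge for moving a guard limits how many guards are needed. Part (b) comes from a bound on the number of distinct workers that a random walk visits.

Several ingredients are borrowed. Measuring the slack of a fractional assignment comes from [1], and finding augmenting paths by walks on a fractional matching from Goel et al. [7]. We use the barrier method of [5], the data structure of [4], and region growing as in [6]. Lists of jobs indexed by pairs of workers appear in work on transportation problems [10].

## 2. Classes and levels

Put $J=\lceil\log_2 8n\rceil$, $L=\lceil\ln(m+2)\rceil$ and $Q=(m+2)^{20}$. A *level* is a pair $(k,j)$ with $k\ge1$ and $1\le j\le J$, and $k$ is its *class*. Levels are ordered lexicographically. A worker starts at level $(1,1)$ when it first appears, and it moves up one level at a time. We maintain two conditions.

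**(I1)** The level of a job is the least level of its neighbors.

**(I2)** $X$ assigns each job to a worker of the same class. Every worker of class $k$ has load $k-1$ or $k$.

**Lemma 2.1.** *Under (I1) and (I2), $X$ minimizes the maximum load and every sum $\sum_tF(\deg_X(t))$ with $F$ convex.*

**Proof.** For an integer $r\ge0$, let $S_r$ and $T_r$ be the sets of jobs and workers of class greater than $r$. All neighbors of $S_r$ lie in $T_r$, so every β-assignment $Y$ satisfies
$$\sum_t(\deg_Y(t)-r)_+\ge|S_r|-r|T_r|.$$
By (I2), $X$ attains equality. Taking $r$ to be the optimal load proves the first claim. On the nonnegative integers, a convex function is an affine function plus a nonnegative combination of the functions $(x-r)_+$. This proves the second. □

Loads never decrease in our algorithm, and only classes $k\le\beta+1$ occur. For class $k$ put
$$K=4n/k,\qquad D=\min\{\Delta,K\}.$$
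If $k\ge2$, at most $n/(k-1)\le K$ workers ever reach class $k$. By (I1), the jobs of that class then have degree at most $D$.

The *budget* of class 1 is $\mu=m$. For $k\ge2$ it is
$$\mu=\min\{m,\ nK,\ 2000JK^2D\}.$$
A class $k\ge2$ is *lazy* if the third term is strictly the smallest. All other classes are *eager*. Put $C=2000JLD$ in a lazy class and $C=0$ in an eager class. For level $(k,j)$ put
$$\sigma=2^{-j},\qquad\lambda=\frac{80L\mu}{\sigma K}.$$
Since $K/4\le\mu\le m$, $K\ge2$ and $L\ge2$, these definitions give
$$\lambda\sigma\ge40,\qquad\lambda\ge160KC,\qquad4(\lambda+m)<Q.\tag{1}$$

A job is *open* or *dormant*. All jobs of an eager class are open. A dormant job stays assigned to one worker, its *home*, and has the level of that worker. The list $P(t,u)$ holds the dormant jobs with home $t$ that are adjacent to $u\ne t$. Opening a job, or making it dormant, takes $O(\deg(i))$ list operations. An open job remains open until it leaves its class. We shall also prove the following condition.

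**(I3)** The degrees of all jobs that are ever open in a class sum to at most its budget $\mu$.

For an eager class this is immediate from the definition of $\mu$.

## 3. The fractional β-assignment problem of a level

### 3.1. The network

Each level has a network whose vertices are its open jobs, its workers and a hub $o$. There are three kinds of arcs.

- Each edge $it$ between an open job and a worker of the level gives an *edge arc* $i\to t$, with flow $x_{it}$.
- Each worker has an *overflow arc* $t\to o$, with flow $z_t$ and cost $\lambda$.
- Each worker has parallel *slack arcs* $o\to t$, with total flow $s_t$. It receives one on entering the level and another whenever an edge arc is inserted at it. They remain until the worker leaves.

If $d_t$ dormant jobs have home $t$, the flow satisfies
$$\sum_tx_{it}=1,\qquad d_t+\sum_ix_{it}+s_t-z_t=k-\sigma.\tag{2}$$
By (I3), a level receives at most $\mu$ edge arcs in all. It receives at most $\mu$ workers, and hence at most $2\mu$ slack arcs and $4\mu$ arcs altogether.

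Suppose $t$ and $u$ lie in the same level and $P(t,u)\ne\emptyset$. To *appoint a guard* for $(t,u)$, open a job $i\in P(t,u)$ with $x_{it}=1$, and give its other edge arcs cost $C$. To *dismiss* the guard, reset those costs to zero. The job stays open. All unspecified costs and initial flows are zero.

Write $f_a$ and $c_a$ for the flow and cost of an arc. Define
$$\phi(y)=\begin{cases}\ln(Q/y),&y\ge1/Q,\\2\ln Q+1-Qy,&y<1/Q,\end{cases}\qquad\Phi=\sum_a\bigl(c_af_a+\phi(f_a)\bigr).$$
Thus $\phi(0)\le41L$ and $\phi'(y)=-\ell(y)$, where $\ell(y)=1/\max\{y,1/Q\}$. Flows may be temporarily negative.

We decrease $\Phi$ with the fully dynamic min-ratio cycle data structure of Chen et al. [4, Section 3], with the flow kept in dynamic trees. We state it with the quality, step and accuracy parameters fixed.

**Theorem 3.1** ([4]). *There are $\kappa=m^{-o(1)}\le1$ and a deterministic data structure with the following properties. Put $\eta=\kappa/100$. The structure keeps a network with $O(m)$ arcs, each having a length $\bar\ell_a\in[m^{-O(1)},m^{O(1)}]$, a polynomially bounded gradient $\bar g_a$, and a flow $f_a$. Arcs may be inserted, deleted, updated and read. A **step** does one of the following:*

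*(i) It certifies that $\bar g^{\top}\gamma\ge-\frac1{10}\sum_a\bar\ell_a|\gamma_a|$ for every circulation $\gamma$.*

*(ii) It adds to $f$ a circulation $\gamma$ with $\bar g^{\top}\gamma=-\kappa\eta$ and $\sum_a\bar\ell_a|\gamma_a|\le\eta$. It then reports a set containing every arc whose flow has changed by more than $\eta/\bar\ell_a$ since its last update.*

*Each operation, including its reports, takes amortized time $m^{o(1)}$.*

Whenever an arc is inserted, modified or reported, we store $\bar f_a=f_a$ and set $\bar\ell_a=\ell(\bar f_a)$ and $\bar g_a=c_a-\bar\ell_a$. Throughout a step of type (ii) we have $|\ell(f_a)-\bar\ell_a|\le3\eta\bar\ell_a$. Hence the step changes $\Phi$ by at most
$$-\kappa\eta+3\eta^2\le-\kappa\eta/2.\tag{3}$$

### 3.2. Settling a level

The procedure of Fig. 1 removes large overflows by promoting sets of workers. A level is *settled* when the procedure stops.

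> **Procedure Settle**
>
> 1. Appoint a guard for each pair $(t,u)$ in the level that has none and has $P(t,u)\ne\emptyset$.
> 2. Make steps until outcome (i) occurs.
> 3. If the guard $i$ of some pair $(t,u)$ has $\bar x_{it}<1/2$, dismiss it and go to 1.
> 4. If some worker has $\bar z_t>\sigma/3$, promote the set $U$ given by Lemma 3.3 and go to 1.
> 5. Stop.

*Fig. 1. Procedure Settle.*

A set $U$ of workers of a level is *closed* if it contains every worker $u$ of that level with $P(t,u)\ne\emptyset$ for some $t\in U$. Let $A$ be the set of open jobs of the level whose edge arcs all end in $U$. For $t\in U$, define
$$y_t=d_t+\sum_{i\in A}x_{it},\qquad\operatorname{loss}(t)=s_t+\sum_{i\notin A}x_{it}.$$
When the flow is nonnegative, (2) gives
$$y_t\ge k-\sigma-\operatorname{loss}(t).\tag{4}$$

To *promote* a closed set $U$, first dismiss the guards of all pairs with an end in $U$. Remove $U$ and $A$ from the network. Each remaining job redirects its flow into $U$ to one of its remaining neighbors, whose overflow increases by that amount.

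The workers of $U$, their dormant jobs and the jobs of $A$ then enter the next level. This preserves (I1). Within a class, the jobs of $A$ keep their flows, and the dormant jobs require no work. If the class changes, the promoted jobs take their positions from $X$ instead. In a lazy class they are dormant at their $X$-workers. In an eager class they are open, with one unit of flow to their $X$-workers. At each entering worker, we satisfy (2) by a nonnegative flow on either its overflow arc or one slack arc.

An arriving job is first added to $X$ so that (I2) holds, as described in Section 4. It then enters its level as an open job. It sends one unit to a neighbor in that level, whose overflow increases by one.

The lemmas below form one induction over the operations of the algorithm. Each proof uses (I1)–(I3) and the other lemmas for the operations already performed.

**Lemma 3.2.** *After line 2 of Settle, every flow exceeds $1/Q$. There are prices $p$, with $p_o=0$, such that each arc $a=v\to w$ satisfies*
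$$\frac1{2f_a}\le c_a+p_w-p_v\le\frac2{f_a}.\tag{5}$$
*Every slack arc carries at least $1/(2\lambda)$.*

**Proof.** Give each arc weight $\bar g_a+\bar\ell_a/10$ forwards and $-\bar g_a+\bar\ell_a/10$ backwards. Outcome (i) excludes negative cycles. Hence there are prices with $|\bar g_a+p_w-p_v|\le\bar\ell_a/10$, and so
$$\ell(f_a)/2\le c_a+p_w-p_v\le2\ell(f_a).$$
The slack and overflow arcs show that $0<p_t<\lambda$ for each worker. Each job $i$ has an arc with flow at least $1/m$, so $p_i\ge-2m$. It follows from (1) that $\ell(f_a)\le4(\lambda+m)<Q$ on every arc. Thus $f_a>1/Q$ and $\ell(f_a)=1/f_a$, which gives (5). The last claim follows from $p_t<\lambda$. □

Let $\operatorname{vol}(U)$ be the number of slack arcs at the workers of $U$.

**Lemma 3.3.** *In line 4 we can find a nonempty closed set $U$ with*
$$\sum_{t\in U}\operatorname{loss}(t)\le20L\operatorname{vol}(U)/\lambda.$$
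*The time is $m^{o(1)}\operatorname{vol}(U)$, plus $m^{o(1)}K|U|$ in a lazy class. Consequently, the total loss of all workers promoted from a level is at most $\sigma K/2$.*

**Proof.** Let $\bar z_{t_0}>\sigma/3$. Then $z_{t_0}>\sigma/4$, so (5) and (1) give $p_{t_0}\ge\lambda-8/\sigma\ge3\lambda/4$.

Form an auxiliary digraph on the level. For each edge arc, it has an arc $t\to i$ of length $1/x_{it}$ and an arc $i\to t$ of length zero. It also has an arc $t\to u$ of length zero when $P(t,u)\ne\emptyset$. Let $\delta(v)$ be the distance from $t_0$, and let $U(r)$ consist of the workers with $\delta(t)\le r$. Every $U(r)$ is closed.

By (5), the price falls by at most $2/x_{it}+C$ along a path $t\to i\to u$. For an arc $t\to u$, the guard $i$ of $(t,u)$ has $x_{it}\ge1/4$, so the price falls by at most $8+C$. In a lazy class a simple path has at most $K$ workers, and $K(8+C)\le\lambda/8$ by (1). In an eager class these additive terms are absent. Hence every worker of $U(\lambda/16)$ has price at least $\lambda/2$, and each of its slack arcs carries at most $4/\lambda$.

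Let $B(r)$ be the flow into $U(r)$ from jobs with $\delta(i)>r$. Put
$$V(r)=1+\sum_{t\in U(r)}\sum_i\min\{1,\ x_{it}(r-\delta(t))\}.$$
This function is continuous and piecewise linear. It satisfies $V(0)=1$ and $V(r)\le\min\{m+1,\operatorname{vol}(U(r))\}$. If $\delta(i)>r$, then $x_{it}(r-\delta(t))<1$. Therefore $V'(r)\ge B(r)$ wherever the derivative exists.

If $B(r)>16L\operatorname{vol}(U(r))/\lambda$ held throughout $[0,\lambda/16]$, we would have $V(\lambda/16)\ge e^L>m+1$. So Dijkstra's algorithm reaches a radius $r\le\lambda/16$ at which this inequality fails. Stop at the first such radius and take $U=U(r)$. Every job reached belongs to $A$, so the loss is at most $(16L+4)\operatorname{vol}(U)/\lambda$. Only edge arcs and lists at $U$ have been scanned.

Finally, the volumes promoted from a level sum to at most $2\mu$, and $40L\mu/\lambda=\sigma K/2$. □

At most $K$ workers enter any level other than $(1,1)$. This was shown above for $k\ge2$. If $N$ workers leave level $(1,1)$, then (4) and Lemma 3.3 give $n\ge N/2-n$. Hence $N\le4n=K$.

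**Lemma 3.4.** *Promotion preserves (I2). If $U$ leaves class $k$, then $X$ assigns exactly the promoted jobs to $U$, and each worker of $U$ has load $k$.*

**Proof.** Only level $(k,J)$ needs attention. All class-$k$ neighbors of a promoted job lie in $U$, so $X$ assigns that job to $U$. Since $\sigma K\le1/2$ at this level, the number of promoted jobs is
$$\sum_{t\in U}y_t\ge k|U|-\sigma K-\sigma K/2>k|U|-1.$$
This number is an integer, and $X$ assigns at most $k|U|$ jobs to $U$. Thus equality holds in the latter bound, and the claims follow. □

**Lemma 3.5.** *The number of jobs that arrive directly at a level, plus the total initial overflow of its entering workers, is at most $3\sigma K$.*

**Proof.** Each arrival in class $k$ raises one load from $k-1$ to $k$, so the class has at most $n/k\le K$ arrivals. For $j=1$, workers enter with load $k-1$ and no overflow, and the claim follows.

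Let $j\ge2$. Let $W$ be the set of workers that have entered the level, and let $R$ be the number of direct arrivals. Use the values $y_t$ and $\operatorname{loss}(t)$ from the time of entry.

Altogether $R+\sum_Wy_t$ jobs have entered the level. Those still in class $k$ are assigned to class-$k$ workers of $W$. By Lemma 3.4, those that have left the class number at most $k$ per departed worker. Hence $R+\sum_Wy_t\le k|W|$.

The preceding level has parameter $2\sigma$, so (4) gives $(k-\sigma-y_t)_+\le\sigma+\operatorname{loss}(t)$. Its total loss is at most $\sigma K$. Therefore
$$R+\sum_W(y_t-k+\sigma)_+\le\sigma|W|+\sum_W(k-\sigma-y_t)_+\le3\sigma K.\qquad\square$$

**Lemma 3.6.** *Condition (I3) holds, and all operations on a level take total time $\mu m^{o(1)}$.*

**Proof.** We first bound the increases of $\Phi$. Changes other than steps occur only when the flow is nonnegative. Since $\phi$ is decreasing, there are three contributions.

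- The terms $\phi$ of inserted arcs add at most $4\mu\cdot41L$.
- Arrivals and initial overflows add at most $3\sigma K\lambda=240\mu L$, by Lemma 3.5.
- Redirected flow adds at most $(C+\lambda)\sigma K/2\le80\mu L$, by Lemma 3.3.

A new guard has no flow on its arcs of cost $C$, so it adds nothing further. The total increase is at most $500\mu L$.

As long as all flows are at most $Q$, each summand of $\Phi$ is nonnegative. Deleting arcs then cannot increase $\Phi$, and neither can dismissing guards. Moreover, $\Phi$ is at least the sum of the positive overflows and the absolute values of the negative flows. By (2), every flow is then at most $n+1+500\mu L<Q/4$. No single operation raises such a flow above $Q$. By induction, $0\le\Phi\le500\mu L$ at all times, and the numerical hypotheses of Theorem 3.1 hold.

Now consider a lazy class. A guard dismissed in line 3 has at least $1/3$ unit of flow on arcs of cost $C$. Its dismissal lowers $\Phi$ by at least $C/3$. A level therefore has at most $1500\mu L/C$ such dismissals.

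Every appointment is either the first for its pair in that level or follows such a dismissal. The only other open jobs are the at most $K$ arrivals. Even allowing for the next job to be opened, the total degree is at most
$$D\left(1+K+JK^2+\frac{1500J\mu L}{C}\right)\le\frac{1503}{2000}\,\mu<\mu.$$
Thus (I3) is never violated.

By (3), there are $O(\mu L/\kappa^2)$ steps of type (ii). Each call or repetition of Settle is caused by an arrival, a dismissal or a promotion, and there are $O(\mu)$ of these. The edges of an open job are scanned when it enters the level. In a lazy class we inspect the $O(K)$ pairs of each entering or departing worker, and $K^2\le\mu$. The tests in lines 1, 3 and 4 are maintained in queues. Together with Lemma 3.3, this proves the time bound. □

## 4. The online cardinality β-assignment problem

Call a worker of class $k$ *saturated* if its load is $k$. The algorithm is given in Fig. 2.

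> **Algorithm Online**
>
> For each arriving job $i$:
>
> 1. Choose a neighbor $t_0$ of least level, preferring a worker not seen before. Start a walk at $t_0$.
> 2. While the current worker $t$ is saturated, choose uniformly an open job $i'$ that $X$ assigns to $t$, and move to a worker $u$ with probability $x_{i'u}$.
> 3. Erase the loops of the walk. Move each job on the remaining path to the next worker of the path, and assign $i$ to $t_0$.
> 4. Insert the new workers and $i$ into their network. Apply Settle to that level, and then, in increasing order, to each level that has received workers.

*Fig. 2. Algorithm Online.*

A new worker is unsaturated. Thus every nontrivial walk uses only settled networks.

**Lemma 4.1.** *Suppose $t_0$ has level $(k,j)$. The expected length of the walk is $O(\lambda L)$. The expected number of distinct saturated workers on it is at most*
$$\frac{4k}{\sigma}\ln\left(1+\frac{\sigma n}{k^2}\right).$$

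**Proof.** By (I1) and (I2), the walk stays in class $k$ and never moves to a higher level. Lower levels of the class have larger $\sigma$ and smaller $\lambda$.

Let $u$ be a saturated worker that the walk can visit. Then $X$ assigns $q_u=k-d_u$ open jobs to $u$. In a settled level, the overflow is at most half the parameter $\sigma$ of that level. Also, $u$ has a slack arc for each of its edge arcs, and each $x_{iu}$ is at most one. Hence (2) and Lemma 3.2 give
$$\left(1+\frac1{2\lambda}\right)\sum_ix_{iu}\le q_u-\frac\sigma2.\tag{6}$$
In particular $q_u\ge1$, so the walk is well defined.

Let $\pi_\tau(u)$ be the probability of being at the saturated worker $u$ after $\tau$ moves. By (6), each move divides $\max_u\pi_\tau(u)/q_u$ by at least $1+1/(2\lambda)$. Since $\sum_uq_u\le n$, the walk continues beyond $\tau$ moves with probability at most $n(1+1/(2\lambda))^{-\tau}$. This proves the first claim.

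Write the expected number of visits to a saturated worker $u$ as $q_uh(u)$, and put $h=0$ at the other workers. With $X(i)$ denoting the worker of job $i$, each saturated $u$ satisfies
$$q_uh(u)=[u=t_0]+\sum_ix_{iu}h(X(i)).$$
Fix $\alpha>0$ and let $W=\{u:h(u)>\alpha\}$. For $u\in W$, inequality (6) yields
$$q_u(h(u)-\alpha)+\frac{\alpha\sigma}2\le[u=t_0]+\sum_ix_{iu}\bigl(h(X(i))-\alpha\bigr)_+.$$
Sum over $u\in W$. Since $\sum_ux_{iu}=1$, the right side sums to at most $1+\sum_{u\in W}q_u(h(u)-\alpha)$. Consequently,
$$|W|\le\frac2{\alpha\sigma}.$$

The $v$-th largest value of $h$ is therefore at most $2/(\sigma v)$. Put $H=2k/\sigma$. The corresponding worker is visited with probability at most $\min\{1,H/v\}\le2H/(H+v)$. There are at most $n/k$ saturated workers in the class. Summing over $v\le n/k$ gives at most $2H\ln(1+n/(kH))$, which implies the second claim. □

**Theorem 4.2.** *Algorithm Online has the properties stated in Theorem 1.1.*

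**Proof.** Line 3 moves jobs within one class and raises the load of one unsaturated worker. Thus it preserves (I2). Section 3 shows that line 4 preserves (I1)–(I3). Optimality follows from Lemma 2.1.

By Lemma 3.5, at most $3\sigma K=12\sigma n/k$ walks start at level $(k,j)$, whatever the random choices. Lemma 4.1 holds conditionally on the history before each walk. The expected total length of these walks is therefore $O(\sigma K\lambda L)=O(\mu L^2)$.

To sample a move, keep the numbers $1/\bar\ell_{i'u}$ of each open job in a search tree with partial sums. Propose $u$ in proportion to its number, read $x_{i'u}$, and accept with probability $x_{i'u}\bar\ell_{i'u}/2$. This probability lies between $1/4$ and $1$. A move is thus sampled exactly in expected time $m^{o(1)}$.

List updates at a change of class are charged to the budget of the class in which the job is open. By Lemma 3.6, the expected total time is
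$$m^{o(1)}\left(m+\sum_{k=2}^{\beta+1}\min\left\{m,\ \frac{n^2}k,\ \frac{n^2\Delta}{k^2},\ \frac{n^3}{k^3}\right\}\right).$$
The first two terms in the minimum bound the sum by $\beta m$ and by $O(n^2\log 2n)$. Splitting the sum at $k=n\sqrt{\Delta/m}$ gives $O(n\sqrt{m\Delta})$. Splitting it at $k=n/m^{1/3}$ gives $O(m+nm^{2/3})$. This proves (a).

A walk causes at most one reassignment for each distinct saturated worker on it. Put $w=n/k^2$. By Lemma 4.1, the expected number of reassignments in class $k$ is at most
$$48n\sum_{j\ge1}\ln(1+2^{-j}w).$$
This is $O(n\log^2(2w))$ if $w\ge1$, and $O(nw)$ if $w<1$.

For $k\le b$, write $\log(2w)=\log(2n/b^2)+2\log(b/k)$. Since $\sum_{k\le b}\log^2(b/k)=O(b)$, these classes contribute $O(nb\log^2(2n/b^2))$. Classes $k>b$ have arrivals only when $b=\sqrt n$. They then contribute $O(n\sum_{k>\sqrt n}n/k^2)=O(n^{3/2})$. Finally, $b\log^2(2n/b^2)=O(\sqrt n)$ for $b\le\sqrt n$. This proves (b). □

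## 5. Lower bounds

The bound $\Omega(n\beta)$ is due to Bernstein et al. [1, Theorem 4]. We give a version of their construction to make explicit that degree two suffices and that randomization does not help.

**Proposition 5.1.** *Let $q$ be a positive even integer, and let $n$ be a positive multiple of $2q^2$. There is a sequence of $n$ jobs of degree at most two, with $\beta(G)=2q$, on which every online algorithm makes at least $n\beta(G)/16$ reassignments.*

**Proof.** Take workers $1,\dots,q$. For each $v<q$, introduce a bundle of $q$ jobs adjacent to $v$ and $v+1$. Give each end worker $q/2$ jobs of degree one. Splitting each bundle equally gives every worker load $q$.

In odd rounds, give two new jobs of degree one to each worker in the left half. In even rounds, do the same in the right half. After an odd round, equal loads are attained by shifting $\min\{v,q-v\}\le q/2$ jobs of bundle $v$ to the right. After an even round, they are attained by shifting the same numbers back.

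Every optimal assignment at the end of a round therefore has equal loads, and this determines how each bundle is split. Each round forces $\sum_v\min\{v,q-v\}=q^2/4$ reassignments. After $q$ rounds there are $2q^2$ jobs and the load is $2q$. Running $n/(2q^2)$ disjoint copies, round by round, forces $nq/8$ reassignments. □

**Corollary 5.2.** *The optimal worst-case expected number of reassignments for the online β-assignment problem with $n$ jobs is $\Theta(n^{3/2})$. For each fixed $\Delta\ge2$, the optimal worst-case expected time is $n^{3/2+o(1)}$. Both statements refer to the model of Theorem 1.1.*

**Proof.** Theorem 1.1 gives the upper bounds. For the lower bounds, use one copy of the construction in Proposition 5.1, with the largest even $q\le\sqrt{n/2}$. Each reassignment takes at least one operation. □

We do not know whether the time bound $nm^{1/2+o(1)}+m^{1+o(1)}$ can be attained without a restriction on the degrees.

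## References

[1] A. Bernstein, J. Holm, E. Rotenberg, Online bipartite matching with amortized $O(\log^2n)$ replacements, *Journal of the ACM* 66 (2019); arXiv:1707.06063.

[2] B. Bosek, D. Leniowski, P. Sankowski, A. Zych, Online bipartite matching in offline time, *Proc. FOCS*, 2014.

[3] G.J. Chang, P.-H. Ho, The β-assignment problems, *European Journal of Operational Research* 104 (1998).

[4] L. Chen, R. Kyng, Y.P. Liu, S. Meierhans, M. Probst Gutenberg, Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow, *Proc. STOC*, 2024; arXiv:2311.18295.

[5] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *Proc. FOCS*, 2022; arXiv:2203.00671.

[6] N. Garg, V.V. Vazirani, M. Yannakakis, Approximate max-flow min-(multi)cut theorems and their applications, *SIAM Journal on Computing* 25 (1996).

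[7] A. Goel, M. Kapralov, S. Khanna, Perfect matchings in $O(n\log n)$ time in regular bipartite graphs, *SIAM Journal on Computing* 42 (2013).

[8] A. Gupta, A. Kumar, C. Stein, Maintaining assignments online: matching, scheduling, and flows, *Proc. SODA*, 2014.

[9] N.J.A. Harvey, R.E. Ladner, L. Lovász, T. Tamir, Semi-matchings for bipartite graphs and load balancing, *Journal of Algorithms* 59 (2006) 53–78.

[10] T. Tokuyama, J. Nakano, Efficient algorithms for the Hitchcock transportation problem, *SIAM Journal on Computing* 24 (1995).

[11] A. Wice, Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496, 2026.
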